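\documentclass[copyright]{eptcs}

\usepackage{amsmath,amsthm,amsfonts,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\states}{\mathbf{S}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\M}{\ensuremath{\mathrm{Max}}}
\newcommand{\m}{\ensuremath{\mathrm{Min}}}
\newcommand{\eps}{\varepsilon}

\title{Undecidability of a Converse to Blackwell's Theorem\\ in Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{A converse to Blackwell's theorem}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a given strategy in a parity game is Blackwell optimal for
some rational parametrization of the discount factors.
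If each state has its own factor, tending to $1$ at the rate given by its
priority (written in unary), this is decidable in polynomial time.
If there is one factor per priority, and the factor of priority $1$ is the
parameter itself, it is undecidable, even for deterministic one-player games
with a fixed number of priorities. The condition on priority $1$ can be
dropped if one transcendental transition probability is allowed.
\end{abstract}

\section{Introduction}

Blackwell~\cite{blackwell} showed that in a finite Markov decision process
some strategy is optimal for all discount factors close to $1$, and that such
a strategy is optimal for the mean payoff as well.
To approach a parity game in the same way one needs several discount factors.
De Alfaro, Henzinger and Majumdar~\cite{ahm} used one factor per priority and
sent the factors to $1$ in succession.
Gimbert and Zielonka~\cite{gz} let all factors move together along a curve
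$t\mapsto\lambda_t$ given by rational functions.
They proved that along each such curve the optimal strategies stabilize.
These \emph{Blackwell optimal} strategies are optimal in a priority
mean-payoff game determined by the rates of convergence.
When the rates are the priorities of a parity game, the limit is that parity
game.

Their paper ends with an optimal strategy which is not Blackwell optimal.
Which strategies, then, does their theorem produce?

With a single discount factor there is only one way to approach $1$, and it
suffices to test the strategy beyond a known threshold, see~\cite{aggk} for
recent bounds. With several factors the answer depends on the curve.
A converse theorem would have to describe the strategies that are Blackwell
optimal for at least one curve. There are two usual ways to assign the factors:
\begin{itemize}
\item each state has its own discount factor, which is the full generality
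allowed in~\cite{gz},
\item states of equal priority have equal discount factors, as
in~\cite{ahm,acss} and in the canonical parametrization
$\lambda_t(s)=1-(1-t)^{\pi(s)}$ of a parity game in~\cite{gz}.
\end{itemize}

In the first case we obtain an effective converse. The problem reduces to one
linear program, of polynomial size if priorities are written in unary.

Our main result is that in the second case there is no effective converse,
at least for curves on which the factor of priority $1$ equals $t$, as it does
on the canonical curve. For every recursively enumerable set $E$ we construct a
deterministic one-player parity game containing a path of adjustable length
$n$, and a strategy which is Blackwell optimal for such a curve if and only if
$n\in E$. These games are acyclic except for one absorbing state, and all
their plays are winning. The condition on priority $1$ can be dropped if the
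game may contain one coin of transcendental bias.

Two further conclusions follow.

The first concerns stability under errors in the transition probabilities,
which is one of the motivations of~\cite{gz}. With one factor per priority, it
is undecidable whether a strategy that is Blackwell optimal for some rational
curve keeps this property when a single fair coin is perturbed. With one
factor per state, and factor $t$ at priority $1$, the polynomial-time problem
becomes undecidable as soon as one curve has to serve for two values of one
transition probability.

The second concerns the hypothesis that the curve is rational. With one factor
per state and prescribed rates, analytic curves give the same strategies as
rational ones. With one factor per priority they give strictly more. If the
rates are only required to respect the order of priorities, the strategies
given by analytic curves form a decidable class, complete for the existential
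theory of the reals.

The closest earlier results that we know stay within real algebra.
Tasdighi Kalat, Sankaranarayanan and Trivedi~\cite{kst} infer a single
discount factor from a strategy.
Junges, Katoen, P\'erez and Winkler~\cite{jkpw} prove that reachability problems
for parametric Markov decision processes are complete for the existential
theory of the reals. They encode polynomials by random branching.
Our source of undecidability is Denef's theorem~\cite{denef} on equations over
$\RR(t)$, and the idea of simulating arithmetic by elementary constraints is
familiar from Mn\"ev's universality theorem~\cite{mnev}.
The main work here is to carry out such a simulation without chance moves, with
rewards dictated by parity, and with discount factors that all tend to $1$ at
different prescribed rates.

Section~\ref{sec:games} recalls the definitions and
Section~\ref{sec:state} treats one discount factor per state.
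In Section~\ref{sec:equations} we express polynomial equations by
deterministic parity games, and in Section~\ref{sec:main} we prove the main
theorem. Section~\ref{sec:perturbed} deals with perturbed probabilities and
Section~\ref{sec:analytic} with analytic curves.

\section{Parity Games and Discounted Games}
\label{sec:games}

\paragraph{Notation.}
We write $\NN=\{1,2,\ldots\}$. The parameter $t$ tends to $1$ from below and
$\eps=1-t$. Statements about functions of $t$ refer to all $t<1$ close enough
to $1$, and $f\sim g$ means that $f/g\to1$.
The letter $K$ stands for either of two fields: $\RR(t)$, or the field of germs
at $t=1$ of real meromorphic functions.
Both are ordered by the sign of a function just below $1$.

\subsection{Games and arenas}

A \emph{parity game} has a finite set $\states$ of states, each controlled by
\M\ or by \m\ and carrying a priority $\pi(s)\in\NN$.
The player who controls the current state $s$ picks one of finitely many
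actions $a$, and the next state is $s'$ with probability $\delta(s,a,s')$.
Player \M\ wins if the least priority seen infinitely often is even.
A game is \emph{deterministic} if all its probabilities are $0$ or $1$, and it
is a \emph{one-player} game if \M\ controls all states.

The strategies that we test for optimality are deterministic and memoryless.
As in~\cite{gz}, \emph{optimal} means optimal from every state, among all
strategies.

\subsection{Discounted payoffs}

The reward $r(s)$ is $1$ if $\pi(s)$ is even and $0$ otherwise.
Given a discount mapping $\lambda:\states\to(0,1)$, a play visiting
$s_0,s_1,\ldots$ has the payoff
\[
\sum_{i\ge0}\lambda(s_0)\cdots\lambda(s_{i-1})\,(1-\lambda(s_i))\,r(s_i).
\]
We shall often use the \emph{interest rate}
$\rho(s)=(1-\lambda(s))/\lambda(s)$ in place of $\lambda(s)$.

Let $\sigma,\tau$ be strategies of \M\ and \m, with transition matrix $P$.
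Their vector $v$ of expected payoffs is the unique solution of
\begin{equation}
v(s)=(1-\lambda(s))\,r(s)+\lambda(s)\,(Pv)(s),\qquad s\in\states.
\label{eq:payoff}
\end{equation}
By Shapley's theorem~\cite{shapley}, both strategies are optimal if and only if,
for every state $s$ and every action $a$ available in $s$,
\begin{equation}
\sum_{s'}\delta(s,a,s')\,v(s')\
\begin{cases}
\le (Pv)(s) & \text{if \M\ controls $s$,}\\
\ge (Pv)(s) & \text{if \m\ controls $s$.}
\end{cases}
\label{eq:shapley}
\end{equation}

\subsection{Blackwell optimality}

A \emph{parametrization} over $K$ assigns to each state an element
$\lambda_t(s)\in K$ such that $0<\lambda_t(s)<1$ and $\lambda_t(s)\to1$.
It is called \emph{rational} if $K=\RR(t)$ and \emph{analytic} if $K$ is the
field of germs. Strategies are \emph{Blackwell optimal} for it if they are
optimal in the discounted game for all $t<1$ close enough to $1$.

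\begin{definition}
A parametrization is
\begin{itemize}
\item \emph{faithful} if $1-\lambda_t(s)\sim\eps^{\pi(s)}$, or equivalently
$\rho_t(s)\sim\eps^{\pi(s)}$, for all $s$,
\item \emph{priority-based} if $\lambda_t(s)$ depends only on $\pi(s)$,
\item \emph{normalized} if $\lambda_t(s)=t$ whenever $\pi(s)=1$.
\end{itemize}
\end{definition}

The canonical parametrization $\lambda_t(s)=1-\eps^{\pi(s)}$ has all three
properties. In the priority-based case we write $\lambda_a$ and $\rho_a$ for
the discount factor and the interest rate of priority $a$, omitting $t$.

For parity games, Theorems~3 and~6 of~\cite{gz} read as follows.

\begin{theorem}[Gimbert and Zielonka]
\label{th:gz}
Every rational parametrization admits a pair of Blackwell optimal strategies.
If the parametrization is faithful, every such pair is optimal in the parity
game.
\end{theorem}

\section{One discount factor per state}
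\label{sec:state}

When the discount factors can be chosen independently, the converse problem is
linear in disguise. One can choose the payoff vector first and read off the
discount factors afterwards.

\begin{theorem}
\label{th:state}
A pair of strategies in a parity game is Blackwell optimal for some faithful
rational parametrization if and only if it is Blackwell optimal for some
faithful analytic one. For rational transition probabilities and priorities
written in unary, this property is decidable in polynomial time.
Both assertions remain true if the parametrizations must also be normalized.
\end{theorem}

\begin{proof}
Define affine functions of $v$ by
\[
(d(s),f(s))=
\begin{cases}
(\,v(s),\ (Pv)(s)-v(s)\,) & \text{if $r(s)=0$,}\\
(\,1-v(s),\ v(s)-(Pv)(s)\,) & \text{if $r(s)=1$.}
\end{cases}
\]
Equation~\eqref{eq:payoff} is equivalent to $f(s)=\rho(s)d(s)$.
Let $L(C,\eps)$ be the linear system in $v$ which consists
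of~\eqref{eq:shapley} and, for all $s$,
\begin{equation}
d(s)\ge0,\qquad
(1-C\eps)\,\eps^{\pi(s)}d(s)\le f(s)\le(1+C\eps)\,\eps^{\pi(s)}d(s).
\label{eq:linear}
\end{equation}
In the normalized case add $(1-\eps)f(s)=\eps d(s)$ for the states of priority
$1$. Consider the condition
\begin{equation}
\text{for some $C>0$, the system $L(C,\eps)$ is feasible for all small $\eps>0$.}
\label{eq:star}
\end{equation}
A faithful analytic parametrization satisfies
$\rho_t(s)=\eps^{\pi(s)}(1+O(\eps))$. If the pair is Blackwell optimal for it,
the payoff vectors show that \eqref{eq:star} holds.

Conversely, assume~\eqref{eq:star}. By Farkas' lemma and Cramer's rule, the
feasibility of a linear system over an ordered field depends only on the signs
of the minors of its augmented matrix. Hence $L(C,\eps)$ has a solution $v$
over $\RR(t)$. Put $\rho_t(s)=f(s)/d(s)$ if $d(s)\ne0$.
If $d(s)=0$ then $f(s)=0$, and we put $\lambda_t(s)=1-\eps^{\pi(s)}$.
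By~\eqref{eq:linear} this is a faithful rational parametrization, normalized
if required. Its payoff vector is $v$, which satisfies~\eqref{eq:shapley}.

It remains to decide~\eqref{eq:star}. After clearing denominators, each minor
has the form $\sum_i c_i(C)\eps^i$ with $c_i\in\ZZ[C]$. Its degree and the
lengths of its coefficients are polynomially bounded.
By Cauchy's bound on roots, we can write down an integer $C_0>0$ of polynomial
length exceeding the real roots of all nonzero $c_i$.
Likewise we can write down $\eps_0>0$ of polynomial length such that each
nonzero minor has at $(C_0,\eps_0)$ the sign of its first nonzero coefficient
$c_i(C_0)$. This is also its sign at $(C,\eps)$ for any $C\ge C_0$ and all
sufficiently small $\eps$. Since increasing $C$ only weakens the system,
\eqref{eq:star} holds if and only if $L(C_0,\eps_0)$ is feasible.
\end{proof}

\section{One discount factor per priority}
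\label{sec:equations}

Throughout this section discount mappings and parametrizations are
priority-based. We show that the optimality of one strategy can express any
system of polynomial equations.

\subsection{Networks}

A \emph{network} is a one-player parity game, together with a strategy
$\sigma$, of the following shape.
\begin{itemize}
\item There is an absorbing state $\top$ of priority $2$.
\item There are \emph{passive} states, with one action each. They lead to
passive states or to $\top$, and they form no cycle.
\item The remaining states are grouped in pairs called \emph{ties}. A tie
between passive states $s$ and $s'$ consists of two states of priority $2$
without incoming transitions. Each has one action leading to $s$ and one
leading to $s'$. The strategy $\sigma$ moves to $s$ in the first state and to
$s'$ in the second.
\end{itemize}
Every play ends in $\top$, so all strategies are optimal in the parity game.
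In the discounted game $v(\top)=1$, and the payoff $v(s)>0$ of a passive state
does not depend on the strategy. We say that a tie \emph{holds} if
$v(s)=v(s')$. By~\eqref{eq:shapley}, $\sigma$ is optimal if and only if all
ties hold.

We write $a\cdot s$ for a passive state of priority $a$ that leads to $s$ with
probability $1$. For odd $a$ we abbreviate $a\cdot\top$ to $[a]$.
All our networks contain $[1]$ and $[3]$.
The \emph{odds} of a passive state are
\[
q(s)=\frac{1-v(s)}{v(s)} .
\]
For odd $a$ we have $v(a\cdot s)=\lambda_a v(s)$, whence
\begin{equation}
q([a])=\rho_a,\qquad 1+q(a\cdot s)=(1+\rho_a)(1+q(s)).
\label{eq:prefix}
\end{equation}
A passive state $s$ is a \emph{register of order $k$} if $k$ is odd and
$q(s)\sim\eps^k$ for every faithful parametrization.
For instance, if $a<b$ are odd then $[a]$ and $b\cdot[a]$ are registers of
order $a$.

All our ties will be of one kind. For even $e$, odd $c$ and a passive state
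$s$, the \emph{detour} $\Delta(e,c,s)$ consists of new states $c\cdot s$ and
$e\cdot c\cdot s$, and a tie between $s$ and $e\cdot c\cdot s$.
This tie holds when $v(s)=1-\lambda_e+\lambda_e\lambda_cv(s)$.
Rewriting the equation as
$\lambda_e(1-\lambda_c)v(s)=(1-\lambda_e)(1-v(s))$, we see that
\begin{equation}
\text{$\Delta(e,c,s)$ holds}\quad\Longleftrightarrow\quad
1-\lambda_c=\rho_e\,q(s).
\label{eq:detour}
\end{equation}

An \emph{extension} of a network adds ties and passive states of the form
$a\cdot s$, so it introduces no chance moves. It may use new priorities.

\begin{definition}
Let $\Phi$ be a condition on the discount factors of a network $\net$.
An extension of $\net$ \emph{enforces} $\Phi$ if
\begin{enumerate}[(1)]
\item every discount mapping for which the added ties hold satisfies $\Phi$, and
\item for both choices of $K$, every faithful parametrization of $\net$ over
$K$ that satisfies $\Phi$ extends to a faithful parametrization over $K$ for
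which the added ties hold.
\end{enumerate}
\end{definition}

Several conditions can be enforced one after another.
The delicate requirement is (2). Different priorities have different rates, so
no auxiliary discount factor can be a copy of another one.

\subsection{Products and sums}

\begin{lemma}
\label{lem:product}
Let $s_1,\ldots,s_k$ and $s'_1,\ldots,s'_k$ be registers, of orders $o_i$ and
$o'_i$, with $\sum o_i=\sum o'_i$. Then the condition
$\prod q(s_i)=\prod q(s'_i)$ can be enforced.
\end{lemma}

\begin{proof}
Appending $[1],[3]$ to the first list and $[3],[1]$ to the second, we may
assume that $k\ge2$ and $o_k\ne o'_k$.
Take an odd $p$ larger than $\sum o_i$ and than all existing priorities.
Let $p'=(2k+1)p$ and
\[
(\theta_1,\ldots,\theta_k)=(p',p,\ldots,p),\qquad
(\theta'_1,\ldots,\theta'_k)=(p,\ldots,p,p').
\]
Put $e_0=e'_0=p'+1$ and, for $1\le i\le k$,
\[
c_i=e_{i-1}+\theta_i,\quad e_i=c_i-o_i,\qquad
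c'_i=e'_{i-1}+\theta'_i,\quad e'_i=c'_i-o'_i .
\]
The $e_i,e'_i$ are even, the $c_i,c'_i$ are odd, and $e_k=e'_k$.
By the choice of $p$ we have $c'_{k-1}\le e_0+(k-1)p<e_1$ and
\[
p<p'<e_0<e'_1<c'_1<\cdots<e'_{k-1}<c'_{k-1}
<e_1<c_1<\cdots<e_k<c_k .
\]
Moreover $c'_k=e_k+o'_k$ exceeds $e_k$ and differs from $c_k=e_k+o_k$.
So all these priorities are new, and they are distinct apart from $e_0=e'_0$
and $e_k=e'_k$.

Add $[p]$, $[p']$ and, for each $i$, the four detours
\[
\Delta(e_{i-1},c_i,[\theta_i]),\quad \Delta(e_i,c_i,s_i),\quad
\Delta(e'_{i-1},c'_i,[\theta'_i]),\quad \Delta(e'_i,c'_i,s'_i).
\]
By~\eqref{eq:detour} they state that
\begin{equation}
1-\lambda_{c_i}=\rho_{e_{i-1}}\rho_{\theta_i}=\rho_{e_i}q(s_i),\qquad
1-\lambda_{c'_i}=\rho_{e'_{i-1}}\rho_{\theta'_i}=\rho_{e'_i}q(s'_i).
\label{eq:chain}
\end{equation}
Multiplying over $i$ gives
\[
\rho_{e_k}\prod q(s_i)=\rho_{e_0}\rho_{p'}\rho_p^{k-1}=\rho_{e_k}\prod q(s'_i),
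\]
which proves (1).

For (2), set $\rho_a=\eps^a$ for $a\in\{p,p',e_0\}$ and
solve~\eqref{eq:chain} for $i=1,\ldots,k$ in turn.
The two chains give the same value to $\rho_{e_k}$ because the two products
are equal. By induction $1-\lambda_{c_i}\sim\eps^{c_i}$ and
$\rho_{e_i}\sim\eps^{e_i}$, and similarly on the second chain.
\end{proof}

\begin{lemma}
\label{lem:polynomial}
For any registers $s_1,\ldots,s_m$ and any polynomial $F$ with integer
coefficients, the condition $F(q(s_1),\ldots,q(s_m))=0$ can be enforced.
\end{lemma}

\begin{proof}
First we make $F$ homogeneous. Add the register $h=3\cdot[1]$.
By~\eqref{eq:prefix}, $q(h)-\rho_1-\rho_3=\rho_1\rho_3$.
Multiply the part of $F$ of degree $i$ by
$(\rho_1\rho_3)^{\deg F-i}(q(h)-\rho_1-\rho_3)^i$.
The result is a homogeneous polynomial in odds of registers, and its value is
$(\rho_1\rho_3)^{\deg F}$ times the value of $F$.

We may therefore assume, repeating monomials if necessary, that the condition is
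\[
m_1+\cdots+m_J=m'_1+\cdots+m'_{J'},
\]
where each term is a product of exactly $D$ odds of registers.
Let $k_j$ be the sum of the orders of the factors of $m_j$.
Then $k_j\ge D$ and $k_j-D$ is even.

The idea is to write the sum as a telescoping product.
For $j=1,\ldots,J$ do the following. Choose an odd $f_j$ larger than all
priorities used so far, and put
\[
a_j=f_j+2,\qquad b_j=f_j+4+k_j-D .
\]
Add the registers $[f_j]$, $[a_j]$, $[b_j]$, $b_j\cdot[a_j]$ and the detour
$\Delta(2,a_j,[f_j])$. Let $R_j=q(b_j\cdot[a_j])/\rho_{a_j}$.
When the detour holds, \eqref{eq:prefix} and~\eqref{eq:detour} give
\begin{equation}
R_j=1+\frac{\rho_{b_j}}{1-\lambda_{a_j}}
=1+\frac{\rho_{b_j}}{\rho_2\rho_{f_j}} .
\label{eq:ratio}
\end{equation}
Next enforce
\begin{equation}
R_1\cdots R_{j-1}\,\rho_{b_j}\,\rho_1^{D+2}=\rho_{f_j}\,\rho_3^2\,m_j .
\label{eq:step}
\end{equation}
Lemma~\ref{lem:product} applies, because after multiplication by
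$\rho_{a_1}\cdots\rho_{a_{j-1}}$ each side is a product of $D+j+2$ odds of
registers, of total order $f_j+6+k_j+\sum_{i<j}a_i$.

Put $\kappa=\rho_3^2/(\rho_2\rho_1^{D+2})>0$.
From~\eqref{eq:ratio} and~\eqref{eq:step} we get
$R_1\cdots R_j=R_1\cdots R_{j-1}+\kappa m_j$, and so
\[
R_1\cdots R_J=1+\kappa(m_1+\cdots+m_J).
\]
Repeat the construction for the $m'_j$, obtaining
$R'_1\cdots R'_{J'}=1+\kappa(m'_1+\cdots+m'_{J'})$.
Finally enforce $R_1\cdots R_J=R'_1\cdots R'_{J'}$.
Lemma~\ref{lem:product} applies again, since each $R_j$ and each $R'_j$ is a
quotient of the odds of two registers of equal order. This proves (1).

For (2), extend the given parametrization in the order of the construction.
At step $j$ set $\rho_{f_j}=\eps^{f_j}$, define $\lambda_{a_j}$ by
$1-\lambda_{a_j}=\rho_2\rho_{f_j}\sim\eps^{a_j}$, and define $\rho_{b_j}$
by~\eqref{eq:step}. As $R_i\to1$ for $i<j$, we have
$\rho_{b_j}\sim\eps^{b_j}$. Lemma~\ref{lem:product} then supplies the factors
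of the priorities used to enforce~\eqref{eq:step}.
The final equality of products is true because the two sums are equal, and
Lemma~\ref{lem:product} completes the parametrization.
\end{proof}

\subsection{Systems of equations}

From now on $T$ denotes $\rho_1$. The unknowns of a system will be stored in
the second-order terms of the interest rates.

\begin{lemma}
\label{lem:system}
Let $\net$ be a network without ties whose priorities are $1,2,3$.
Let $\Sigma$ be a finite system of polynomial equations, with integer
coefficients, in the odds of registers of $\net$ and in unknowns
$z_1,\ldots,z_l$. There is an extension $\net'$ of $\net$ with the following
properties.
\begin{enumerate}[(a)]
\item If $\sigma$ is Blackwell optimal in $\net'$ for a parametrization over
$K$, then $\Sigma$ has a solution in $K$ such that $1+Tz_j>0$ for all $j$.
\item If $\Sigma$ has a solution in bounded elements of $K$ for some faithful
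parametrization of $\net$ over $K$, then this parametrization extends to a
faithful one over $K$ for which $\sigma$ is Blackwell optimal in $\net'$.
\end{enumerate}
The added part depends only on $\Sigma$ and on the orders of the registers
occurring in it.
\end{lemma}

\begin{proof}
Add $[5],[7],\ldots,[2l+3]$ and relate the unknowns to the interest rates by
\begin{equation}
\rho_{2j+3}=\rho_{2j+1}\,T^2\,(1+Tz_j),\qquad j=1,\ldots,l.
\label{eq:encode}
\end{equation}
Solve~\eqref{eq:encode} for $z_j$, substitute in $\Sigma$, and clear the
denominators, which are products of interest rates.
Enforce the resulting equations by Lemma~\ref{lem:polynomial}.

For (a), define the $z_j$ by~\eqref{eq:encode}. They solve $\Sigma$, and
$1+Tz_j>0$ since interest rates are positive.
For (b), define $\rho_5,\ldots,\rho_{2l+3}$ by~\eqref{eq:encode}.
Since the $z_j$ are bounded, $\rho_{2j+3}\sim\eps^{2j+3}$, and we conclude by
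property (2) of the enforcing extensions.
\end{proof}

\section{From Diophantine equations to Blackwell optimal strategies}
\label{sec:main}

We can now state the main result. It shows that the strategies produced by
Theorem~\ref{th:gz} can be as complicated as any recursively enumerable set.

\begin{theorem}
\label{th:main}
Let $E\subseteq\NN$ be recursively enumerable. There are deterministic
one-player parity games $G_n$, $n\in\NN$, which differ only in the length $n$
of one path of states of priority $3$, and a strategy $\sigma$, such that:
\begin{enumerate}[(a)]
\item if $n\in E$, then $\sigma$ is Blackwell optimal in $G_n$ for a faithful
normalized priority-based rational parametrization,
\item if $n\notin E$, then $\sigma$ is not Blackwell optimal in $G_n$ for any
normalized priority-based rational parametrization, faithful or not,
\item for every $n$, $\sigma$ is Blackwell optimal in $G_n$ for a faithful
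normalized priority-based analytic parametrization.
\end{enumerate}
\end{theorem}

The integers enter through the following lemma. It is due to
Denef~\cite{denef}, up to a change of coordinates, and we include the short
proof. Let $g(x)=x^3+x$.

\begin{lemma}[Denef]
\label{lem:denef}
Let $U,W\in\RR(x)$ satisfy $g(U)=W^2g(x)$ and $U(0)=0$.
Then $W$ has no pole at $0$ and $W(0)\in\ZZ$.
Every integer arises in this way.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the elliptic curve $y^2=g(x)$ with origin $O=(0,0)$.
The function $y$ is a local coordinate at $O$, and the group inverse is
$(x,y)\mapsto(x,-y)$.
The map $(x,y)\mapsto(U(x),yW(x))$ extends to a morphism $\Gamma\to\Gamma$
fixing $O$. It is thus an endomorphism, and its derivative at $O$ is the real
number $W(0)$. If we write $\Gamma$ as $\CC/\Lambda$, then multiplication by
$W(0)$ maps the lattice $\Lambda$ into itself. A real number with this
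property is an integer.

Conversely, multiplication by an integer $m\ne0$ on $\Gamma$ is defined over
$\QQ$ and commutes with the inverse. So it has the above form, with $U(0)=0$
and $W(0)=m$. For $m=0$ take $U=W=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{mat}, there is
an integer polynomial $H_0(n,w_1,\ldots,w_k)$, $k\ge1$, such that $n\in E$ if
and only if $H_0(n,\cdot)$ has a zero in $\ZZ^k$.
The polynomial $H=(2w_1-1)H_0$ has the same integer zeros.

Start with the network consisting of $\top$, $[1]$, $[3]$ and the path
\[
s_n=1\cdot\underbrace{3\cdot\ldots\cdot3}_{n}\cdot\top .
\]
By~\eqref{eq:prefix}, $1+q(s_n)=(1+T)(1+\rho_3)^n$, so $s_n$ is a register of
order $1$. Let $G_n$ be the extension given by Lemma~\ref{lem:system} for the
following system in the unknowns $\nu,z,U_1,\ldots,U_k,W_1,\ldots,W_k$:
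\begin{gather}
q(s_n)=T+\nu\,(1+T)\,\rho_3,\label{eq:nu}\\
g(U_i)=W_i^2\,g(T),\qquad i=1,\ldots,k,\label{eq:curve}\\
U_1^2+\cdots+U_k^2+H(\nu,W_1,\ldots,W_k)^2+T^2z=0.\label{eq:small}
\end{gather}
The added part does not depend on $n$. Equation~\eqref{eq:nu} says that
\[
\nu=\frac{(1+\rho_3)^n-1}{\rho_3}=n+O(\rho_3).
\]
A parametrization is normalized exactly when $T=(1-t)/t$.

To prove (a), take this $T$ together with $\rho_2=\eps^2$ and $\rho_3=\eps^3$.
Let $H(n,m_1,\ldots,m_k)=0$ with $m_i\in\ZZ$.
Lemma~\ref{lem:denef} gives solutions $U_i,W_i\in\RR(T)$ of~\eqref{eq:curve}
with $U_i=O(\eps)$ and $W_i=m_i+O(\eps)$.
Then $H(\nu,W_1,\ldots,W_k)=O(\eps)$, so the function $z$ defined
by~\eqref{eq:small} is bounded. Lemma~\ref{lem:system}(b) applies.

For (c) keep the same $T,\rho_2,\rho_3$. Take $W_1=1/2$, and let $U_1=O(\eps)$
be the analytic solution of $g(U_1)=g(T)/4$ given by the implicit function
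theorem. Take $U_i=W_i=0$ for $i>1$. Now $H$ vanishes and $z$ is again bounded.

For (b), suppose that $\sigma$ is Blackwell optimal for a normalized
priority-based rational parametrization. Lemma~\ref{lem:system}(a) gives a
solution of the system in $\RR(t)$ with $1+Tz>0$.
By~\eqref{eq:small},
\[
U_1^2+\cdots+U_k^2+H(\nu,W_1,\ldots,W_k)^2=-T^2z<T .
\]
Hence $U_i\to0$ and $H(\nu,W_1,\ldots,W_k)\to0$.
Since $T=(1-t)/t$, we have
\begin{equation}
U_i,W_i\in\RR(T).
\label{eq:inRT}
\end{equation}
By Lemma~\ref{lem:denef} each $W_i$ tends to an integer $m_i$.
As $\nu\to n$, we obtain $H(n,m_1,\ldots,m_k)=0$, that is, $n\in E$.
\end{proof}

\begin{corollary}
\label{cor:undecidable}
It is undecidable whether a given strategy in a deterministic one-player parity
game is Blackwell optimal for some normalized priority-based rational
parametrization. This holds for a fixed finite set of priorities, with or
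without the requirement of faithfulness.
Moreover, no computable function of the game bounds the least degree of such a
parametrization when one exists.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to a nonrecursive set $E$.
For a given bound on the degrees of the numerators and denominators, the
existence of the parametrization is a first-order statement about the reals.
By Tarski's theorem, a computable bound would therefore make $E$ recursive.
\end{proof}

\section{Perturbed transition probabilities}
\label{sec:perturbed}

\subsection{Parametrizations that are not normalized}

In the proof of Theorem~\ref{th:main}(b), normalization served only to
obtain~\eqref{eq:inRT}. One chance move can do the same job.

\begin{theorem}
\label{th:coin}
Let $E\subseteq\NN$ be recursively enumerable. There are one-player parity
games $G_{n,\alpha}$ and a strategy $\sigma$ with the following properties.
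The games differ only in the length $n$ of one path and in the bias
$\alpha\in(0,1)$ of their only chance move.
\begin{enumerate}[(a)]
\item If $n\in E$ or $\alpha=1/2$, then $\sigma$ is Blackwell optimal in
$G_{n,\alpha}$ for a faithful priority-based rational parametrization.
\item If $n\notin E$ and $\alpha$ is transcendental, then $\sigma$ is not
Blackwell optimal in $G_{n,\alpha}$ for any priority-based rational
parametrization.
\end{enumerate}
\end{theorem}

We need an auxiliary fact, which follows from the classical rigidity of rational
curves on K3 surfaces. Moret-Bailly~\cite{mb} uses a related principle, that a
sufficiently general change of variable creates no new points on Denef's curve.

\begin{lemma}
\label{lem:rigid}
Let $\alpha\in\RR$ be transcendental. Let $T,U,V,W\in\RR(t)$, with $T$
nonconstant, satisfy $g(U)=W^2g(T)$ and $V^2=1+4\alpha T^2$.
Then $U,W\in\RR(T)$.
\end{lemma}

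\begin{proof}
The complex surface $X$ with equation $g(u)=w^2g(x)$ is birational to
$(\Gamma\times\Gamma)/\{\pm1\}$, hence to a K3 surface.
A complex K3 surface contains at most countably many rational curves, see
\cite[Chapter~13]{huy}, and therefore so does $X$.

For each rational curve on $X$ on which $x$ is not constant, consider the
branch values of $x$ on the smooth projective model of the curve.
Together they form a countable set. Since $X$ is defined over $\QQ$, this set
is invariant under all field automorphisms of $\CC$. The orbit of a
transcendental number is uncountable, so all finite branch values are
algebraic.

The map $t\mapsto(T,U,W)$ traces such a curve, with function field
$L=\CC(T,U,W)$. Let $m=[L:\CC(T)]$.
The two roots of $1+4\alpha x^2$ are transcendental, so they are not branch
values. Thus the element $1+4\alpha T^2$ of $L$ has exactly $2m$ zeros, all
simple, and its poles have even order.
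By the Riemann--Hurwitz formula, $L(V)$ has genus $m-1$.
But $L(V)\subseteq\CC(t)$ has genus $0$ by L\"uroth's theorem.
Hence $m=1$ and $U,W\in\CC(T)$. Since $T,U,W$ are real, $U,W\in\RR(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coin}]
Add to the initial network of the previous proof a passive state $s_\alpha$ of
priority $1$, which leads to $\top$ with probability $\alpha$ and to $[3]$
otherwise. Its payoff is $\lambda_1(\alpha+(1-\alpha)\lambda_3)$, so
\[
1+q(s_\alpha)=\frac{(1+T)(1+\rho_3)}{1+\alpha\rho_3}
\]
and $s_\alpha$ is a register of order $1$. Add two unknowns $A,V$ and the
equations
\[
(1+q(s_\alpha))(1+A\rho_3)=(1+T)(1+\rho_3),\qquad V^2=1+4AT^2 .
\]
The first says that $A=\alpha$. In~\eqref{eq:small} replace $H$ by $(2A-1)H$.
Let $G_{n,\alpha}$ be the extension given by Lemma~\ref{lem:system}.

For (a), take $\rho_2=\eps^2$, $\rho_3=\eps^3$ and
\[
T=\frac{\eps}{1-\alpha\eps^2},\qquad V=\frac{1+\alpha\eps^2}{1-\alpha\eps^2}.
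\]
If $n\in E$, choose $U_i,W_i,z$ as before. If $\alpha=1/2$, take them all to be
$0$.

For (b), note that $T$ is positive and tends to $0$, so it is not constant.
Lemma~\ref{lem:rigid} gives~\eqref{eq:inRT}. Since $2\alpha-1\ne0$, the proof
of Theorem~\ref{th:main}(b) goes through.
\end{proof}

Every neighbourhood of $1/2$ contains transcendental numbers. So we obtain an
undecidable problem with rational input and no normalization.

\begin{corollary}
\label{cor:stable}
Suppose that we are given a one-player parity game whose only chance move is a
fair coin, and a strategy that is Blackwell optimal for some faithful
priority-based rational parametrization. It is undecidable whether the strategy
has this property for all biases of the coin sufficiently close to $1/2$.
\end{corollary}

The corollary concerns the stability of Blackwell optimality.
Optimality for the parity condition is not affected in these games.

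\subsection{Back to one discount factor per state}

In Corollary~\ref{cor:stable} the parametrization may change with the bias.
If it may not, the hypothesis that it is priority-based can be removed.
The next theorem should be compared with Theorem~\ref{th:state}.

\begin{theorem}
\label{th:robust}
Suppose that we are given a strategy in a one-player parity game whose
transition probabilities are rational, except for one coin of unspecified bias
$\beta$. It is undecidable whether there is a faithful normalized rational
parametrization for which the strategy is Blackwell optimal both for
$\beta=1/3$ and for $\beta=2/3$. The same holds for any fixed subset of $(0,1)$
with at least two elements in place of $\{1/3,2/3\}$, and for a fixed finite
set of priorities.
\end{theorem}

\begin{proof}
We enlarge the game $G_n$ of Theorem~\ref{th:main}, using no new priority.
Add an absorbing state $\bot$ of priority $1$. Add a state $b$ of priority $2$
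which leads to $\top$ with probability $\beta$ and to $\bot$ otherwise.
Its payoff $v(b)=1-\lambda(b)(1-\beta)$ is strictly increasing in $\beta$.

For each priority $a$ of $G_n$ let $r_a$ be its reward, and let $\omega_a$ be
$\top$ if $a$ is even and $\bot$ if $a$ is odd. Thus $v(\omega_a)=r_a$.
Add a state $\tilde a$ of priority $a$ leading to $b$ and to $\omega_a$ with
probability $1/2$ each.

For each passive state $s=a\cdot s'$ of $G_n$, add a state $\hat s$ of priority
$a$ leading to $b$ and to $s'$ with probability $1/2$ each.
Add also a tie whose two actions lead to the distributions
\[
\tfrac23\,\hat s+\tfrac13\,\omega_a
\qquad\text{and}\qquad
\tfrac23\,\tilde a+\tfrac13\,s ,
\]
and let $\sigma$ choose different actions in its two states.
As before, $\sigma$ is optimal if and only if in every tie the two actions have
equal expected payoffs.

Let $\lambda$ be any discount mapping. Put $y=v(s')-r_a$, which does not depend
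on $\beta$, and $u=v(b)-r_a$. By~\eqref{eq:payoff},
\[
v(s)-r_a=\lambda(s)\,y,\qquad
v(\hat s)-r_a=\tfrac12\lambda(\hat s)(y+u),\qquad
v(\tilde a)-r_a=\tfrac12\lambda(\tilde a)\,u .
\]
So the new tie holds if and only if
\begin{equation}
(\lambda(\hat s)-\lambda(s))\,y+(\lambda(\hat s)-\lambda(\tilde a))\,u=0 .
\label{eq:twin}
\end{equation}

If $n\in E$, the priority-based parametrization of Theorem~\ref{th:main}(a)
satisfies~\eqref{eq:twin} for every $\beta$.

Conversely, let $\sigma$ be Blackwell optimal for two values of $\beta$ under
one normalized rational parametrization. Then~\eqref{eq:twin} holds for two
values of $u$, so $\lambda(\hat s)=\lambda(\tilde a)$ and
$\lambda(s)y=\lambda(\tilde a)y$.
By induction on the distance to $\top$, the payoffs of the passive states of
$G_n$ do not change if every state of priority $a$ is given the factor
$\lambda(\tilde a)$. Thus $\sigma$ is Blackwell optimal in $G_n$ for a
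normalized priority-based rational parametrization, and $n\in E$.
\end{proof}

\section{Analytic but not rational parametrizations}
\label{sec:analytic}

A single equation already separates the two kinds of parametrizations, without
normalization and without chance moves.
Apply Lemma~\ref{lem:system} to the network $\{\top,[1],[3]\}$ and the equation
$V^2=1+T^3$. It has a bounded analytic solution $V$, but an elliptic curve
admits no nonconstant rational parametrization. So the resulting strategy is
Blackwell optimal for a faithful priority-based analytic parametrization, and
for no priority-based rational one.

The larger class is the more tractable one.
Call a priority-based parametrization \emph{ordered} if
$1-\lambda_b=o(1-\lambda_a)$ whenever $a<b$.
Faithful priority-based parametrizations are ordered, and for an ordered
parametrization the limit payoff defined in~\cite{gz} is still the parity
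payoff. Recall that $\exists\RR$ is the class of problems that reduce in
polynomial time to the existential theory of the reals~\cite{ss}.

\begin{theorem}
\label{th:etr}
For parity games with rational transition probabilities, it is
$\exists\RR$-complete to decide whether a given pair of strategies is Blackwell
optimal for some ordered analytic parametrization.
Hardness holds for deterministic one-player games, and for every class of
priority-based analytic parametrizations that contains the faithful normalized
rational ones.
\end{theorem}

\begin{proof}
It is $\exists\RR$-hard to decide whether a system of equations of the forms
$z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$ has a real solution.
Apply Lemma~\ref{lem:system} to such a system and the network
$\{\top,[1],[3]\}$. A real solution consists of bounded elements of $\RR(t)$,
so it yields a faithful normalized rational parametrization.
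Conversely, a solution in $K$ yields a real solution on evaluation at some $t$
close to $1$. Each equation needs a bounded number of new states and multiplies
the largest priority by at most a constant. The reduction is therefore
polynomial, with priorities in binary.

For membership we use a standard argument, cf.~\cite{bc}.
Let $a_1<\cdots<a_d$ be the priorities. Put $x_1=1-\lambda_{a_1}$ and
$x_i=(1-\lambda_{a_i})/(1-\lambda_{a_{i-1}})$ for $i>1$.
By~\eqref{eq:payoff} and~\eqref{eq:shapley}, the set $Z$ of points
$x\in(0,1)^d$ for which the pair is optimal has an existential definition of
polynomial size.
By the curve selection lemma~\cite[Proposition~8.1.13]{bcr}, the required
parametrization exists if and only if $0$ lies in the closure of $Z$.

By quantifier elimination~\cite[Theorem~14.16]{bpr}, the set of numbers $\eta$
such that $\|x\|^2<\eta$ for some $x\in Z$ is described by integer polynomials
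of at most exponential degree and coefficient length.
If this set is nonempty, its infimum is thus either $0$ or at least
$2^{-2^N}$, for an explicit polynomially bounded $N$.
So $0$ lies in the closure of $Z$ if and only if $\|x\|^2<2^{-2^N}$ for some
$x\in Z$. This is an existential sentence of polynomial size, since
$2^{-2^N}$ is obtained from $1/2$ by $N$ squarings.
\end{proof}

The ties in our examples cannot be avoided. Suppose that in a one-player game
$\sigma$ is the only Blackwell optimal strategy for an analytic
parametrization. Then the inequalities~\eqref{eq:shapley} are strict for all
other actions, and they survive truncation of the Taylor series of the discount
factors at a high enough order. So $\sigma$ is Blackwell optimal for a
polynomial parametrization too.

One case remains open. We do not know whether it is decidable if a strategy is
Blackwell optimal for some priority-based rational parametrization, when all
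probabilities are rational and exactly known and no normalization is imposed.
This problem is recursively enumerable, by the argument of
Corollary~\ref{cor:undecidable}, and $\exists\RR$-hard by
Theorem~\ref{th:etr}. By Lemma~\ref{lem:system}, an algorithm for it would have
to detect real rational curves on rather general algebraic varieties.

\end{document}
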